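\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\spara}[1]{\medskip\noindent\textbf{#1:}\ }
\newcommand{\util}{\mathcal{U}}
\newcommand{\val}{\mathcal{V}}
\newcommand{\price}{\mathcal{P}}
\newcommand{\desire}{\mathcal{R}}
\newcommand{\adopt}{\mathcal{A}}
\newcommand{\alloc}{\mathcal{S}}

\title{Three Items and a Path: A Short Proof that\\
Competitive Welfare Maximization Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In competitive welfare maximization, several items spread through a social network under the utility-driven independent cascade model. Some items already have seeds, and seeds for the others must be chosen to maximize the total utility of the users. Banerjee, Chen and Lakshmanan proved that this problem is NP-hard and, unless P${}={}$NP, has no polynomial-time constant-factor approximation. Their reduction uses four items and a replicated gadget with eleven kinds of nodes. We give a short proof of the full theorem with three items. Our network consists of the vertices of a Vertex Cover instance and one directed path, and the only outside fact we use is that Vertex Cover is NP-hard. If utilities may grow polynomially with the input, the same reduction rules out the ratio $|V|^{-(1-\epsilon)}$ on networks with $|V|$ nodes, for every fixed $0<\epsilon<1$, again unless P${}={}$NP.
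\end{abstract}

\section{Introduction}\label{sec:intro}

Influence maximization (IM), as formulated by Kempe et al.~\cite{kkt}, asks for $k$ users of a network from whom an item will spread as widely as possible. The utility-driven independent cascade (UIC) model of Banerjee et al.~\cite{bcl19} lets several items spread at once, and has each user choose among them by utility. The natural objective is then \emph{social welfare}, the sum of the utilities that the users obtain. The version with competing items, some of whose seeds may be fixed in advance, is called CWelMax~\cite{bcl20}.

The main theorem of Banerjee, Chen and Lakshmanan~\cite[Theorem~2]{bcl20} is that CWelMax is NP-hard, even to approximate within any constant factor. They reduce from Set Cover. The item being seeded has low utility, but when placed on a cover it holds off its rivals, so that a valuable item can reach many users. Three requirements make their construction elaborate. First, a single uncovered element must spoil the outcome at the nodes that collect the results. The seeded item must therefore beat a rival at the element nodes and lose to it at the collecting nodes, which is arranged by bundling the rival with a further item. Second, the items must arrive in a prescribed order, which calls for delay paths. Third, seeds can be placed inside the gadget, so the gadget is replicated and welfare is tallied over all its node types and copies.

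In this paper, we test the covering constraints \emph{in series}. The valuable item has to travel along a path on which each node represents one constraint, and an unprotected node stops it. No node collects results, so neither the extra item nor the delay paths are needed. The path lists the constraints over and over. This defeats seeds placed on the path, and it also supplies the users whose welfare creates the gap. Our contributions are the following.

\begin{itemize}
\item We prove the theorem of~\cite{bcl20} with three items and two kinds of nodes. The analysis consists of one adoption rule and one pigeonhole count (\S\ref{sec:prop}).
\item By changing one parameter, we obtain two quantitative bounds, both assuming P${}\ne{}$NP. The ratio $|V|^{-(1-\epsilon)}$ is out of reach when utilities may be polynomially large. For each integer $r\ge5$, the ratio $5/r$ is out of reach on instances where the best bundle has $r$ times the utility of the worst item (\S\ref{sec:algo}).
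\end{itemize}

We review earlier work in \S\ref{sec:related}, define the problem in \S\ref{sec:model}, and conclude in \S\ref{sec:concl}.

\section{Background \& Related Work}\label{sec:related}

\spara{Vertex Cover}
Given an undirected graph $H$ and an integer $k$, Vertex Cover asks whether some set of at most $k$ vertices contains an endpoint of every edge. This problem is NP-complete~\cite{karp}. Our proofs rely on no other result.

\spara{One item IM}
Under the independent cascade model, the spread is monotone and submodular, and greedy selection gives a $(1-1/e-\epsilon)$-approximation~\cite{kkt}. For more general threshold models, Kempe et al.~\cite{kkt} proved hardness within a factor $|V|^{1-\epsilon}$ by making a large population of nodes depend on a complete set cover. Schoenebeck and Tao~\cite{st} use this plan, with many copies of a verification gadget, for other nonsubmodular models. Our gap follows the same general plan.

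\spara{Multiple item IM}
He et al.~\cite{he} reduce Vertex Cover to influence blocking in a competitive threshold model. Apt and Markakis~\cite{am} use three products and a long line of nodes to create a gap for the minimum spread of a product, also in a threshold model. Tong et al.~\cite{tong} prove conditional inapproximability for multiple cascades when every node has its own activation function. Shi et al.~\cite{shi} select nodes that assist an ally and hinder a rival, and show that this is NP-hard. These results concern other objectives and adoption rules. In UIC, all users share one utility function.

\spara{Social welfare maximization}
For complementary items, welfare under UIC admits a $(1-1/e-\epsilon)$-approximation~\cite{bcl19}. For competing items, the reduction in~\cite{bcl20} is the closest work to ours, and the only earlier proof of the theorem that we know of. We take two ideas from it. One is to let a low-utility item shield a valuable, already seeded item from a blocker. The other is to use repetition against seeds placed inside the construction. What we add is the cyclically labeled path and the three-item configuration that makes it work.

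\section{UIC Model under Competition}\label{sec:model}

The model of~\cite{bcl19,bcl20} allows an influence probability on each edge and a zero-mean noise term in the utility of each item. Our instances have all probabilities equal to $1$ and no noise, so we describe only this case. Hardness for it implies hardness for the general problem.

\spara{Utilities}
Let $\mathbf{I}$ be the set of items. An itemset $I$ has utility $\util(I)=\val(I)-\price(I)$, where the price $\price$ is additive. Competition is modeled by requiring the valuation $\val$ to be monotone and submodular, with $\val(\emptyset)=0$. That is, the marginal value $\val(I\cup\{i\})-\val(I)$ of an item $i\notin I$ is nonnegative and does not increase as $I$ grows.

\spara{Diffusion}
The network is a directed graph $G=(V,E)$. An \emph{allocation} is a set $\alloc\subseteq V\times\mathbf{I}$. If $(v,i)\in\alloc$, then $v$ is a \emph{seed} of $i$; a node may be a seed of several items. At time $t$, node $v$ has a \emph{desire set} $\desire(v,t)$ and an \emph{adoption set} $\adopt(v,t)$. Starting from $\adopt(v,0)=\emptyset$ and $\desire(v,1)=\{i:(v,i)\in\alloc\}$, they evolve for $t\ge1$ by
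\begin{align*}
\adopt(v,t)&=\operatorname*{arg\,max}_{T}\,\{\util(T):\ \adopt(v,t-1)\subseteq T\subseteq\desire(v,t),\ \util(T)\ge0\},\\
\desire(v,t+1)&=\desire(v,t)\cup\bigcup_{(u,v)\in E}\adopt(u,t).
\end{align*}
Thus a node never gives up an adopted item, and it passes on only the items it adopts. No ties will arise in our instances. The \emph{social welfare} $\rho(\alloc)$ is the sum, over all nodes, of the utility of the final adoption set.

\begin{problem}[CWelMax~\cite{bcl20}]
The input consists of a network, a valuation, prices, a fixed allocation $\alloc^P$ of some of the items, and a budget $b_i$ for each remaining item $i$. Find an allocation $\alloc$ of the remaining items, with at most $b_i$ seeds for each $i$, that maximizes $\rho(\alloc\cup\alloc^P)$.
\end{problem}

A \emph{$c$-approximation algorithm} returns a feasible allocation whose welfare is at least $c$ times the optimum.

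\section{Hardness of CWelMax}\label{sec:prop}

\begin{theorem}\label{thm:main}
CWelMax is NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, it has no polynomial-time $c$-approximation algorithm for any constant $0<c\le1$. This holds even with three items, two of which have fixed seeds, and with values and prices that depend only on $c$.
\end{theorem}

\begin{proof}
Let $(H,k)$ be an instance of Vertex Cover, where $H$ has a set $W$ of $n$ vertices and edges $f_1,\dots,f_m$. We may assume $m\ge1$ and $1\le k\le n$. The construction has an integer parameter $M\ge3$, chosen at the end.

\spara{Value, price and utility}
The items are a shield $x$, a blocker $y$ and a valuable item $z$. Give them additive weights $w(x)=3$, $w(y)=M+4$ and $w(z)=M+1$, and set
\[
\val(I)=\min\{w(I),\,M+4\},\qquad \price(x)=\price(z)=1,\qquad \price(y)=M+3.
\]
The marginal value of $i\notin I$ is $\min\{w(i),\,M+4-\val(I)\}$, so $\val$ is monotone and submodular. The utilities are:
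\[
\begin{array}{c|cccc|cccc}
I&\emptyset&\{x\}&\{z\}&\{x,z\}&\{y\}&\{x,y\}&\{y,z\}&\{x,y,z\}\\ \hline
\util(I)&0&2&M&M+2&1&0&0&-1
\end{array}
\]
Call a node \emph{blocked} if its first nonempty desire set is $\{y\}$.

\begin{claim}\label{cl:rule}
A blocked node adopts $y$ and never adopts anything else. Every other node $v$ has $\adopt(v,t)=\desire(v,t)\setminus\{y\}$ at all times $t\ge1$.
\end{claim}

\begin{proof}
A blocked node adopts $y$ because $\util(\{y\})>0$, and every proper superset of $\{y\}$ has lower utility. At any other node, each nonempty desire set $D$ contains $x$ or $z$. By the table, $D\setminus\{y\}$ is then the unique best subset of $D$. Since desire sets only grow, this set contains the node's earlier choices, so the node adopts it.
\end{proof}

\spara{The network}
Put
\[
L=(2k+3)m,\qquad N=ML+2n.
\]
The network consists of the nodes of $W$ and a directed path $v_1\to v_2\to\dots\to v_N$. Label the path nodes cyclically with $f_1,\dots,f_m,f_1,\dots,f_m,\dots$, and give each path node an incoming edge from both endpoints of its label. There are no other edges (see Fig.~\ref{fig:net}).

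\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,nd/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
\node[nd] (a) at (0.6,1.9) {$a$};
\node[nd] (b) at (2.7,1.9) {$b$};
\node[nd] (d) at (4.8,1.9) {$d$};
\node[anchor=west] at (5.5,1.9) {$W$: seeds of $y$};
\node[nd,label=below:{$f_1$},label=left:{seed of $z$}] (v1) at (0,0) {$v_1$};
\node[nd,label=below:{$f_2$}] (v2) at (1.8,0) {$v_2$};
\node[nd,label=below:{$f_1$}] (v3) at (3.6,0) {$v_3$};
\node[nd,label=below:{$f_2$}] (v4) at (5.4,0) {$v_4$};
\node (more) at (6.9,0) {$\cdots$};
\node[nd] (vN) at (8.4,0) {$v_N$};
\foreach \p/\q in {v1/v2,v2/v3,v3/v4,v4/more,more/vN} \draw[->,thick] (\p)--(\q);
\foreach \p/\q in {a/v1,a/v3,b/v1,b/v2,b/v3,b/v4,d/v2,d/v4} \draw[->,gray] (\p)--(\q);
\end{tikzpicture}
\caption{The network when $H$ has edges $f_1=\{a,b\}$ and $f_2=\{b,d\}$.}
\label{fig:net}
\end{figure}

\spara{Budgets and seed allocation}
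The fixed allocation seeds $y$ at every node of $W$, and $z$ at $v_1$. Item $x$ has budget $k$. A solution is thus a set $S$ of at most $k$ seeds for $x$, placed anywhere in the network. We write $\rho(S)$ for the resulting welfare.

\begin{claim}\label{cl:yes}
If $S\subseteq W$ is a vertex cover of $H$, then $\rho(S)\ge MN$.
\end{claim}

\begin{proof}
The nodes of $S$ adopt $x$ at time $1$, so every path node desires $x$ at time $2$. No path node desires $y$ before time $2$, so none is blocked. By Claim~\ref{cl:rule}, item $z$ travels the whole path, and each of the $N$ path nodes obtains utility at least $M$.
\end{proof}

\begin{claim}\label{cl:no}
If $|S|\le k$ and $S\cap W$ is not a vertex cover of $H$, then $\rho(S)<3N$.
\end{claim}

\begin{proof}
Let $f$ be an edge of $H$ with no endpoint in $S$. Counting $v_1$, the path contains at most $k+1$ seeds. These seeds and their immediate successors make up at most $2k+2$ nodes, whereas $2k+3$ of the nodes $v_1,\dots,v_L$ have label $f$. So some $v_j$ with $2\le j\le L$ has label $f$, and neither $v_j$ nor $v_{j-1}$ is a seed.

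At time $1$, the nodes $v_j$ and $v_{j-1}$ desire nothing, and both endpoints of $f$ adopt $\{y\}$. Hence $\desire(v_j,2)=\{y\}$, so $v_j$ is blocked and never adopts $z$. Since $z$ starts at $v_1$ and can move only along the path, fewer than $L$ nodes adopt it. A node has utility at most $M+2$ if it adopts $z$, and at most $2$ otherwise. Therefore
\[
\rho(S)<ML+2(n+N)=3N.\qedhere
\]
\end{proof}

\spara{Completing the reduction}
Take $M=\lceil3/c\rceil$; the instance can then be built in polynomial time. By Claims~\ref{cl:yes} and~\ref{cl:no}, the optimal welfare is at least $3N$ exactly when $H$ has a vertex cover of size at most $k$. So CWelMax is NP-hard.

Now let $S$ be the output of a $c$-approximation algorithm. If $H$ has a vertex cover of size at most $k$, then $\rho(S)\ge cMN\ge3N$ by Claim~\ref{cl:yes}, and so $S\cap W$ is such a cover by Claim~\ref{cl:no}. If $H$ has none, then $S\cap W$ is not a cover. Checking whether $S\cap W$ covers $H$ thus decides Vertex Cover, so the algorithm cannot run in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
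\end{proof}

\section{Limits on Approximation Algorithms}\label{sec:algo}

The last step of the proof needs only that $cM\ge3$ and that $M$ is polynomially bounded. Other choices of $M$ therefore give further bounds.

\begin{corollary}\label{cor:poly}
Fix $0<\epsilon<1$. Unless $\mathrm{P}=\mathrm{NP}$, CWelMax has no polynomial-time $|V|^{-(1-\epsilon)}$-approximation algorithm, even with three items whose values and prices are integers of magnitude $O(|V|)$.
\end{corollary}

\begin{proof}
Let $K=L+3n$, which does not depend on $M$, and take $M=(3K)^{\lceil1/\epsilon\rceil}$. This is polynomial in the size of $H$. Since $|V|=ML+3n$, we have $M\le|V|\le MK$. Hence $c=|V|^{-(1-\epsilon)}$ satisfies $cM\ge M^{\epsilon}/K\ge3$.
\end{proof}

For a noiseless instance in which every single item has positive utility, let $u_{\min}$ be the least utility of an item and $u_{\max}$ the greatest utility of an itemset.

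\begin{corollary}\label{cor:ratio}
Fix an integer $r\ge5$. Unless $\mathrm{P}=\mathrm{NP}$, CWelMax has no polynomial-time $(5/r)$-approximation algorithm on such instances with three items and $u_{\max}/u_{\min}=r$.
\end{corollary}

\begin{proof}
Take $M=r-2$. Then $u_{\min}=1$, $u_{\max}=r$ and $(5/r)M=5-10/r\ge3$.
\end{proof}

The reduction accepts only after it has verified a vertex cover. So, if $\mathrm{NP}\ne\mathrm{RP}$, these bounds also hold for randomized algorithms that achieve the ratio with probability at least $1/2$. The randomized algorithm SeqGRD of~\cite{bcl20} has the guarantee $(1-1/e-\epsilon)\,u_{\min}/u_{\max}$. Under the same assumption, Corollary~\ref{cor:ratio} shows that this dependence on $u_{\min}/u_{\max}$ is best possible up to a constant factor.

\section{Conclusions and Future Work}\label{sec:concl}

We have proved the inapproximability theorem of~\cite{bcl20} from one observation: an item gets to the end of a path only if every node on the way is protected from its rival. Three items suffice to turn this into a reduction from Vertex Cover.

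Like the original reduction, ours uses fixed seeds, directed edges, and a pair of items that a user is willing to adopt together. It therefore does not address undirected networks, or pure competition, in which each user adopts at most one item. When no seeds are fixed, the algorithm MaxGRD of~\cite{bcl20} has the guarantee $(1-1/e-\epsilon)/|\mathbf{I}|$. It would be interesting to know whether a similar path construction can show that some loss in the number of items is unavoidable in that setting.

\end{document}
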